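# Metric Inequality, Topology of Unions and Commuting Retractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the metric inequality for finitely many closed subsets of a Banach space by the topology of their unions. All the unions are acyclic with linear control near a common point if and only if all the intersections are and every subfamily satisfies the inequality. One homological degree per union already implies it. For approximately convex sets, its largest modulus over the subfamilies equals the best displacement constant for continuous local retractions onto the unions. When the intersections are local Lipschitz retracts, as for convex sets in a Hilbert space, every subfamily satisfies the inequality exactly when the sets admit commuting local Lipschitz retractions. In Asplund spaces, the topological condition replaces the normal qualification condition and normal compactness in the intersection formula and the maximum rule.

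*Mathematics Subject Classification.* 49J52, 49J53, 52A35, 54C15.

*Key words and phrases.* Metric inequality, subtransversality, Mayer–Vietoris sequence, Lipschitz retraction, normal cone.

## 1. Introduction

Let $S_1,\dots,S_n$ be closed subsets of a real Banach space $X$ with a common point $\bar x$, and let $d_i$ be the distance function to $S_i$. These sets satisfy the *metric inequality* at $\bar x$ if, for some $a>0$,

$$(\mathrm{MI})\qquad d_{S_1\cap\dots\cap S_n}(x)\le a\big(d_1(x)+\dots+d_n(x)\big)\quad\text{for all } x \text{ near } \bar x .$$

The property is also called subtransversality or local linear regularity. Following Ioffe [14], Ngai and Théra [23] based the calculus of limiting Fréchet subdifferentials on it. In Asplund spaces they deduced it from a qualification condition on normal cones together with normal compactness, by way of a lower bound for the subgradients of $d_1+\dots+d_n$. Their examples show that neither step can be reversed. This leaves the question of what (MI) is equivalent to.

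Our answer involves the *unions* of the sets. Consider the convex subsets of $\mathbb R^n$

$$S_i=\{x_i\le0\}\quad(i<n),\qquad S_n=\{x_1+\dots+x_{n-1}\ge x_n^2\}.$$

Every proper subfamily satisfies (MI) at $0$, but the whole family does not. The complement of the union consists of two thin horns. At height $x_n=t$, a sphere of dimension $n-2$ and size $t^2$ surrounds a horn, and filling it inside the union requires travelling a distance $|t|$. For a large class of sets, we show that a small cycle without a small filling is the only obstruction.

Call (MI) *hereditary* if every subfamily satisfies it. For two sets this is just (MI). We prove the following in an arbitrary Banach space.

1. For arbitrary closed sets, the hereditary inequality holds if each union of $k\ge2$ of them is linearly acyclic in the single degree $k-2$. The converse holds if the intersections of proper subfamilies are linearly acyclic (Theorem 3.1). This last assumption disappears after passing to the Lipschitz-free space (Theorem 3.7).
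2. For approximately convex sets, the modulus of the hereditary inequality *equals* the best displacement constant for continuous local retractions onto the unions. No factor depending on $n$ or on the dimension is lost (Theorem 4.1).
3. If the intersections are local Lipschitz retracts, the hereditary inequality is equivalent to the existence of commuting local Lipschitz retractions onto the sets (Theorem 4.2). The family is then a Lipschitz retract of one that satisfies the qualification condition of [23].

Characterizations of (MI) by normal cones are known for convex sets [3], [17], subsmooth sets [29] and convex-composite sets [27]. For general closed sets there are sufficient dual conditions [9], [17], [20], necessary ones [27], and primal characterizations by descent properties [1].

Our method has several antecedents. Nonemptiness of an intersection was deduced from properties of unions by Klee [15], Horvath and Lassonde [13], and Montejano [21]. Lemma 3.2 is a controlled form of the Mayer–Vietoris induction used for such results. Connectivity with linear control comes from metric geometry [24], [25]. For two sets, conditions of type (MI) serve as hypotheses for gluing in Lipschitz topology [18] and for the coarse Mayer–Vietoris sequence [11]. The passage from intersections to unions in Theorem 4.2 is a Lipschitz counterpart of Borsuk's sum theorem [6]. To our knowledge, the characterizations for $n$ sets, the formula for the modulus and the commuting retractions are new.

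Section 2 contains the definitions and three elementary lemmas. The homological characterization occupies Section 3, and retractions are studied in Section 4. Section 5 draws consequences for subdifferential calculus and optimality conditions.

## 2. Basic definitions and auxiliary results

Throughout, $X\neq\{0\}$ is a Banach space, $B(x,r)$ is an open ball, and $S_1,\dots,S_n$ are closed sets containing $\bar x$. Put $N=\{1,\dots,n\}$. Unless stated otherwise, $I$ and $J$ denote nonempty subsets of $N$, and

$$S_I=\bigcap_{i\in I}S_i,\qquad U_I=\bigcup_{i\in I}S_i .$$

With $\inf\emptyset=+\infty$, define

$$\kappa_I=\inf\Big\{K\ge1:\ d_{S_I}\le K\max_{i\in I}d_i\ \text{ near }\bar x\Big\},\qquad \kappa=\max_I\kappa_I .$$

The hereditary metric inequality, abbreviated (HMI), is the condition $\kappa<+\infty$.

We write $\tilde H_q$ for reduced singular homology with integer coefficients. Thus $\tilde H_{-1}(W)$ is $\mathbb Z$ if $W$ is empty and $0$ otherwise, and $\tilde H_q=0$ for $q<-1$. With this convention the Mayer–Vietoris sequence is exact for all pairs of open sets, empty or not [10]. For a closed set $S\ni\bar x$, put $S^\delta=\{y:d_S(y)<\delta\}$.

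**Definition 2.1.** Let $q\ge0$. The set $S$ is *linearly $q$-acyclic* at $\bar x$ if there is $K\ge1$ such that the inclusion

$$S^\delta\cap B(x,r)\subset S^{K\delta}\cap B(x,Kr)$$

induces the zero map on $\tilde H_q$, for all $x$ near $\bar x$ and all sufficiently small $0<\delta\le r$. It is *linearly acyclic* at $\bar x$ if this holds for each $q\ge0$.

The first notion concerns one degree only. Both are invariant under bi-Lipschitz changes of variables, and convex sets have them with $K=1$. Our basic condition is

$$(\mathrm T)\qquad U_I\ \text{ is linearly }(|I|-2)\text{-acyclic at }\bar x\ \text{ whenever } |I|\ge2 .$$

**Definition 2.2.** Let $\ell(S)$ be the infimum of the numbers $K\ge1$ for which there is a continuous map $R$ from a neighborhood of $\bar x$ into $S$ satisfying

$$\|R(x)-x\|\le K\,d_S(x).\tag{2.1}$$

A *Lipschitz retraction onto $S$ at $\bar x$* is a Lipschitz map $P$ from a neighborhood $V$ of $\bar x$ into $S$ that fixes every point of $S\cap V$. If one exists, $S$ is a *Lipschitz retract at $\bar x$*.

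Sets with $\ell(S)<+\infty$ are the local version of the $\mathcal L$-retracts of Ben-El-Mechaiekh and Kryszewski [4]. A Lipschitz retraction $P$ satisfies (2.1) near $\bar x$ with $K=1+\operatorname{Lip}P$.

**Lemma 2.3.** *If $\ell(S)<+\infty$, then $S$ is linearly acyclic at $\bar x$.*

*Proof.* Let $R$ satisfy (2.1), and let $y\in S^\delta\cap B(x,r)$. Move $y$ along a segment to $R(y)$. This segment lies in $S^{K\delta}\cap B(x,2Kr)$. Then follow $R(y_t)$, where $y_t=y+t(x-y)$ and $0\le t\le1$. Since $d_S(y_t)\le2r$, this path lies in $S\cap B(x,3Kr)$, and it ends at $R(x)$. The inclusion in Definition 2.1, with constant $3K$, is therefore homotopic to a constant map. □

**Lemma 2.4.** *Let $m=\max_{i\in I}d_i$ and $K\ge1$. Suppose that for each $x$ near $\bar x$ with $m(x)>0$ there is $y$ with $\|y-x\|\le Km(x)$ and $m(y)\le m(x)/2$. Then $\kappa_I\le2K$.*

*Proof.* Iterate the step, stopping if $m$ vanishes. The total displacement is at most $2Km(x)\le2K\|x-\bar x\|$, so the hypothesis remains applicable when $x$ is close enough to $\bar x$. By completeness the iterates converge to a zero of $m$, which is a point of $S_I$. □

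**Lemma 2.5.** *Let $a,b$ be Lipschitz real functions on a metric space, and let $h$ be a Lipschitz map from it into a normed space. Suppose that $0\le a\le b$ and $\|h\|\le Cb$. Then $ah/b$, taken to be $0$ where $b=0$, is Lipschitz with constant at most $\operatorname{Lip}h+C(\operatorname{Lip}a+\operatorname{Lip}b)$.*

*Proof.* Put $\theta=a/b$, with $\theta=0$ where $b=0$. Then $0\le\theta\le1$ and $a=\theta b$. For any two points $u,v$,

$$\|\theta(u)h(u)-\theta(v)h(v)\|\le\|h(u)-h(v)\|+C\,|\theta(u)-\theta(v)|\,b(v).$$

The conclusion follows from $(\theta(u)-\theta(v))b(v)=\theta(u)(b(v)-b(u))+a(u)-a(v)$. □

## 3. Metric inequality and topology of unions

All local properties below are understood at $\bar x$.

**Theorem 3.1.** *Let $S_1,\dots,S_n$ be closed subsets of a Banach space, all containing $\bar x$.*

1) *Condition* (T) *implies* (HMI).

2) *If $S_I$ is linearly acyclic for every $I\ne N$, then* (T) *and* (HMI) *are equivalent.*

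3) *All the unions $U_I$ are linearly acyclic if and only if* (HMI) *holds and all the intersections $S_I$ are linearly acyclic.*

The proof treats the metric inequality as acyclicity in degree $-1$. Let $\mathcal P$ be the set of triples $p=(x,\delta,r)$ with $0<\delta\le r$, and put $tp=(x,t\delta,tr)$ for $t\ge1$. A *filtration* assigns to each $p\in\mathcal P$ an open set $O(p)\subset X$ in such a way that $O(p)\subset O(tp)$. Unions and intersections of filtrations are taken for each $p$.

Let $\mathcal Q\subset\mathcal P$ be stable under the maps $p\mapsto tp$, and let $q\in\mathbb Z$. We call $O$ *$q$-trivial on $\mathcal Q$* if, for some $K\ge1$, the map

$$\tilde H_q(O(p))\to\tilde H_q(O(Kp))$$

vanishes for all $p\in\mathcal Q$ close to $(\bar x,0,0)$. For $q=-1$ this means that $O(Kp)\ne\emptyset$. For $q<-1$ it always holds.

**Lemma 3.2.** *Let $O_1,\dots,O_n$ be filtrations and let $q\in\mathbb Z$.*

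a) *If $\bigcup_{i\in I}O_i$ is $(q+|I|-1)$-trivial on $\mathcal Q$ for every $I$, then $\bigcap_{i\in N}O_i$ is $q$-trivial on $\mathcal Q$.*

b) *If $\bigcap_{i\in I}O_i$ is $(q-|I|+1)$-trivial on $\mathcal Q$ for every $I$, then $\bigcup_{i\in N}O_i$ is $q$-trivial on $\mathcal Q$.*

*Proof.* The case $n=1$ is immediate. Consider exact sequences $E'(p)\to E(p)\to E''(p)$ compatible with the passage from $p$ to $tp$. Suppose that the factor $K''$ annihilates $E''$ and the factor $K'$ annihilates $E'$. The image in $E(K''p)$ of an element of $E(p)$ then comes from $E'(K''p)$, so it vanishes in $E(K'K''p)$. Applying this observation to

$$\tilde H_{q+1}(O_1\cup O_2)\to\tilde H_q(O_1\cap O_2)\to\tilde H_q(O_1)\oplus\tilde H_q(O_2)$$

and to

$$\tilde H_q(O_1)\oplus\tilde H_q(O_2)\to\tilde H_q(O_1\cup O_2)\to\tilde H_{q-1}(O_1\cap O_2)$$

proves both assertions for $n=2$, in every degree.

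For a) with $n>2$, apply the induction hypothesis to $O_1,\dots,O_{n-2},O_{n-1}\cap O_n$. To check its assumptions, let $W$ be a union of $k\ge0$ of the first $n-2$ filtrations. Then

$$W\cup(O_{n-1}\cap O_n)=(W\cup O_{n-1})\cap(W\cup O_n).$$

The two terms on the right are $(q+k)$-trivial, and their union is $(q+k+1)$-trivial. By the case of two filtrations, the left side is $(q+k)$-trivial, as required.

For b), use $O_1,\dots,O_{n-2},O_{n-1}\cup O_n$. Let $W$ be an intersection of $k\ge0$ of the first $n-2$ filtrations, with $W=X$ if $k=0$. Then $W\cap O_{n-1}$ and $W\cap O_n$ are $(q-k)$-trivial, and their intersection is $(q-k-1)$-trivial. Their union $W\cap(O_{n-1}\cup O_n)$ is therefore $(q-k)$-trivial, as required. □

*Proof of Theorem 3.1.* Put

$$O_i(p)=S_i^\delta\cap B(x,r),\qquad \mathcal Q_I=\Big\{p\in\mathcal P:\ \max_{i\in I}d_i(x)<2r\Big\}.$$

We have $\bigcup_{i\in I}O_i(p)=U_I^\delta\cap B(x,r)$. For $q\ge0$, this filtration is thus $q$-trivial on $\mathcal P$ exactly when $U_I$ is linearly $q$-acyclic.

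*Proof of 1).* Condition (T) passes to subfamilies, so it suffices to show that $\kappa_N<+\infty$. Each $O_i$ is $(-1)$-trivial on $\mathcal Q_N$, since $O_i(2p)\ne\emptyset$ there. Together with (T), this is the hypothesis of Lemma 3.2 a) for $q=-1$. Hence there is $K\ge1$ such that

$$\bigcap_{i\in N}O_i(Kp)\ne\emptyset\quad\text{for all }p\in\mathcal Q_N\text{ close to }(\bar x,0,0).$$

Let $m=\max_i d_i$, and let $x$ be near $\bar x$ with $m(x)>0$. Taking $r=m(x)$ and $\delta=r/(2K)$, we find $y$ with $\|y-x\|<Km(x)$ and $m(y)<m(x)/2$. Lemma 2.4 applies.

*Proof of 2) and 3).* Suppose first that (HMI) holds, and fix $L>\kappa$. For $p$ close to $(\bar x,0,0)$,

$$S_J^\delta\cap B(x,r)\subset\bigcap_{j\in J}O_j(p)\subset S_J^{L\delta}\cap B(x,Lr).$$

Consequently, for $q\ge0$,

$$S_J\text{ is linearly }q\text{-acyclic}\iff\bigcap_{j\in J}O_j\text{ is }q\text{-trivial on }\mathcal P.\tag{3.1}$$

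If all the unions are linearly acyclic, then (HMI) holds by 1). Lemma 3.2 a), applied to each subfamily and each $q\ge0$, and (3.1) show that all the intersections are linearly acyclic. This is one implication of 3).

The other implication follows from the claim below. So does the implication from (HMI) to (T) in 2), on taking $q=|I|-2$.

*Claim. Assume* (HMI), *and let $q\ge0$. If $S_J$ is linearly acyclic for every $J\subset I$ with $|J|\le q+1$, then $U_I$ is linearly $q$-acyclic.*

Fix a nonempty $I'\subset I$. For every $J\subset I'$, the filtration $\bigcap_{j\in J}O_j$ is $(q-|J|+1)$-trivial on $\mathcal Q_{I'}$:

- If $|J|\le q+1$, this follows from (3.1).
- If $|J|=q+2$, it follows from $d_{S_J}(x)<2Lr$, which is given by (HMI).
- If $|J|>q+2$, there is nothing to prove.

By Lemma 3.2 b), $\bigcup_{i\in I'}O_i$ is $q$-trivial on $\mathcal Q_{I'}$. Choose one constant $K$ that works for all $I'\subset I$.

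Now let $p\in\mathcal P$ be close to $(\bar x,0,0)$, and put $I'=\{i\in I:O_i(p)\ne\emptyset\}$. If $I'$ is empty, then $\tilde H_q(\bigcup_{i\in I}O_i(p))=0$. Otherwise $p\in\mathcal Q_{I'}$, because $d_i(x)<r+\delta$ for $i\in I'$. In the chain

$$\bigcup_{i\in I}O_i(p)=\bigcup_{i\in I'}O_i(p)\subset\bigcup_{i\in I'}O_i(Kp)\subset\bigcup_{i\in I}O_i(Kp),$$

the first inclusion induces zero on $\tilde H_q$. This proves the claim and the theorem. □

Assertion 2) covers sets for which the subgradient condition of [23, Corollary 3.2] is not necessary.

**Example 3.3.** In the Euclidean plane, let $S_1=\mathbb R_+\times\{0\}$. Let $S_2$ be the graph over $\mathbb R_+$ of the Lipschitz function $\varphi(t)=t(2+\sin(2\ln t))$, with $\varphi(0)=0$. Both sets are Lipschitz retracts. They satisfy (MI) at $0$, since $t\le\varphi(t)\le3t$, and hence they satisfy (T).

However, $\varphi'$ vanishes along a sequence $t_k\downarrow0$. If $s$ is slightly smaller than $\varphi(t_k)$, the gradients of $d_1$ and $d_2$ at $(t_k,s)$ are $(0,1)$ and $(0,-1)$. Thus $d_1+d_2$ has critical points outside $S_1\cap S_2$ arbitrarily near $0$.

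**Remark 3.4.** The inequality for the whole family alone can be reduced to the case of two sets. In $X^n$ with the maximum norm, let $\Pi=S_1\times\dots\times S_n$ and let $D$ be the diagonal. Every $z\in X^n$ is within $2d_D(z)$ of $(z_1,\dots,z_1)$, so (MI) is equivalent to the metric inequality for $\Pi$ and $D$. If every $\ell(S_i)$ is finite, so is $\ell(\Pi)$. In that case (MI) holds if and only if $\Pi\cup D$ is linearly $0$-acyclic at $(\bar x,\dots,\bar x)$.

We next obtain analogues of the theorems of Helly and Klee for the metric inequality.

**Corollary 3.5.** *Suppose that $S_I$ is linearly acyclic for every $I\ne N$. Then* (HMI) *holds in each of the following cases:*

a) *$\dim X=d<+\infty$, and every subfamily with at most $d+1$ members satisfies* (MI);

b) *$U_N$ is convex, and every proper subfamily satisfies* (MI).

*Proof.* We verify (T). Theorem 3.1 2), applied to the subfamily $I$, gives the condition on $U_I$ when $|I|\le d+1$ in case a), and when $I\ne N$ in case b). The remaining conditions are automatic. Indeed, open subsets of $\mathbb R^d$ have no homology in degrees $q\ge d$ [10, Proposition 3.29], and convex sets are linearly acyclic. □

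In the following situation the unions are simple, although the intersections need not be.

**Corollary 3.6.** *Suppose that each $X\setminus S_i$ is convex. Then* (HMI) *holds at every common point, and $S_N$ is linearly acyclic there.*

*Proof.* The set $\Omega=X\setminus U_I$ is open and convex. If it is empty, then $U_I=X$. Otherwise choose $z\in\Omega$, and let $g$ be the Minkowski functional of $\Omega-z$. It is Lipschitz, and $U_I=\{x:g(x-z)\ge1\}$. The map

$$x\mapsto z+\frac{x-z}{\min\{1,g(x-z)\}}$$

is a Lipschitz retraction onto $U_I$ at $\bar x$. Apply Lemma 2.3 and Theorem 3.1 3). □

For half-spaces, the first conclusion is the local form of Hoffman's estimate [12]. For concave constraints in finite dimensions, error bounds are known through pseudonormality [5], [28].

The assumption in Theorem 3.1 2) cannot be omitted. The sets $\{0\}$ and $\{0\}\cup\{1/k:k\ge1\}$ of [23, Example 3.3] satisfy (MI), but their union is not linearly $0$-acyclic. Arbitrary closed sets can nevertheless be treated by linearizing them first.

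Let $\mathcal F$ be the Lipschitz-free space of $X$ with base point $\bar x$ [26]. It is the closed span of the evaluations $e_x$, and its dual is the space of Lipschitz functions vanishing at $\bar x$. For a closed set $S\ni\bar x$, let $\mathcal F(S)$ be the closed span of $\{e_x:x\in S\}$. By the Hahn–Banach theorem,

$$d_{\mathcal F(S)}(\mu)=\sup\{\langle f,\mu\rangle:\ \operatorname{Lip}f\le1,\ f|_S=0\},\qquad d_{\mathcal F(S)}(e_x)=d_S(x).\tag{3.2}$$

Given $\rho>0$, put $S_i'=S_i\cup(X\setminus B(\bar x,\rho))$ and $Z_i=\mathcal F(S_i')$.

**Theorem 3.7.** *Arbitrary closed sets $S_1,\dots,S_n$ satisfy* (HMI) *at a common point $\bar x$ if and only if, for some $\rho>0$, the subspaces $Z_1,\dots,Z_n$ satisfy* (T) *at the origin of $\mathcal F$.*

*Proof.* Subspaces are convex. By Theorem 3.1 and homogeneity, (T) for the $Z_i$ means that, for some $K\ge1$,

$$d_{Z_I}\le K\max_{i\in I}d_{Z_i}\quad\text{on }\mathcal F,\text{ for every }I,\tag{3.3}$$

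where $Z_I=\bigcap_{i\in I}Z_i$.

Fix $I$, and write $d_i'=d_{S_i'}$ and $m=\max_{i\in I}d_i'$. We use a Lipschitz version of Łojasiewicz's decomposition for regularly situated sets [19]. If $f$ is $1$-Lipschitz and $|f|\le Cm$, then

$$f=\sum_{i\in I}f_i,\qquad f_i=\frac{d_i'\,f}{\sum_{j\in I}d_j'} .\tag{3.4}$$

Each $f_i$ vanishes on $S_i'$. By Lemma 2.5 it is Lipschitz, with a constant depending only on $C$ and $n$.

Assume (HMI). Choose $C\ge1$ and $\rho$ such that $d_{S_I}\le C\max_{i\in I}d_i$ on $B(\bar x,\rho)$ for every $I$. Passing to the primed sets replaces each distance function by its minimum with the distance to $X\setminus B(\bar x,\rho)$. Hence $d_{S_I'}\le Cm$ on all of $X$. So (3.4) applies to every $1$-Lipschitz function vanishing on $S_I'$. Since $\mathcal F(S_I')\subset Z_I$, formula (3.2) gives (3.3).

Conversely, assume (3.3). Let $m(x)>0$ and $r=2Km(x)$. Suppose that $m\ge m(x)/2$ throughout $B(x,r)$. Then $f=(r-\|\cdot-x\|)^+$ satisfies $0\le f\le4Km$, and (3.4) shows that $f$ annihilates $Z_I$. It follows that

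$$r=f(x)\le d_{Z_I}(e_x)\le Km(x),$$

a contradiction. Lemma 2.4 therefore applies to the sets $S_i'$, $i\in I$. They coincide with the $S_i$ near $\bar x$, so $\kappa_I<+\infty$. □

## 4. Moduli and retractions

The induction in Lemma 3.2 multiplies constants at each step. We now show that nothing is lost for sets that are convex to first order.

Call $S$ *approximately convex* at $\bar x$ if, for each $\varepsilon>0$,

$$d_S\big(v+t(u-v)\big)\le\varepsilon t(1-t)\|u-v\|$$

for all $t\in[0,1]$ and all $u,v\in S$ near $\bar x$. This is the intrinsic notion of Ngai and Penot [22], closely related to subsmoothness [2]. It covers closed convex sets and their images under $C^1$ diffeomorphisms, and hence $C^1$ submanifolds.

**Theorem 4.1.** *Let $S_1,\dots,S_n$ be closed subsets of a Banach space that are approximately convex at a common point $\bar x$. Then, in $[1,+\infty]$,*

$$\max_I\kappa_I=\max_I\ell(U_I).$$

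*In particular, for two such sets, $\kappa_{\{1,2\}}=\ell(S_1\cup S_2)$.*

*Proof.* For each $\varepsilon>0$ there is a neighborhood $V$ of $\bar x$ such that

$$d_i\big(x+t(u-x)\big)\le(1-t)\big(d_i(x)+\varepsilon t\|u-x\|\big)\tag{4.1}$$

for all $i$, $x\in V$, $u\in S_i\cap V$ and $t\in[0,1]$. To see this, take $v\in S_i$ with $\|x-v\|\le d_i(x)+\eta$ and write

$$x+t(u-x)=v+t(u-v)+(1-t)(x-v).$$

Apply the definition with $\varepsilon/2$, use $\|u-v\|\le2\|u-x\|+\eta$, and let $\eta\downarrow0$.

*Proof of $\le$.* Let $\max_I\ell(U_I)<K<L$. Choose continuous maps $R_I$ into $U_I$ satisfying (2.1), and choose $\varepsilon$ with $K(1+\varepsilon L)\le L$. Let $r=\max_i d_i(x)$, and let $D$ be the closed ball with center $x$ and radius $Lr$. If $x$ is close to $\bar x$, then $D$ lies in $V$ and in the domain of every $R_I$.

Let $u\in U_I\cap D$ and $y=x+t(u-x)$. The point $u$ belongs to some $S_i$ with $i\in I$, so (4.1) gives

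$$\|R_I(y)-x\|\le\|y-x\|+Kd_i(y)\le tLr+K(1-t)(1+\varepsilon L)r\le Lr .$$

Moreover, $R_I(u)=u$ and $R_I(x)\in U_I\cap D$. Thus $(u,t)\mapsto R_I(x+t(u-x))$ contracts the nonempty set $U_I\cap D$ within itself.

Let $\Delta$ be the simplex with vertex set $N$ and faces $\Delta_I$. By induction on $|I|$, contractibility gives a continuous map $g:\Delta\to D$ with $g(\Delta_I)\subset U_I\cap D$ for every $I$. The Knaster–Kuratowski–Mazurkiewicz lemma [16] states that closed sets $F_i\subset\Delta$ have a common point if $\Delta_I\subset\bigcup_{i\in I}F_i$ for every $I$. With $F_i=g^{-1}(S_i)$, it shows that $S_N$ meets $D$.

Hence $\kappa_N\le L$. The same argument applies to every subfamily.

*Proof of $\ge$.* Let $\kappa<K<L$, and choose $\varepsilon$ with $1/K-\varepsilon>1/L$. We show that $\ell(U)\le L$ for $U=U_N$; subfamilies are treated identically. Put $f=d_U=\min_i d_i$, and let $f^\circ$ be its Clarke directional derivative [8].

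Let $\rho>0$ be small and let $x\in\Omega:=B(\bar x,\rho)\setminus U$. Put $J=\{i:d_i(x)=f(x)\}$. Since $\kappa_J<K$, there is $u\in S_J\cap V$ with $0<\|u-x\|\le Kf(x)$. For $y$ near $x$, we have $f(y)=d_i(y)$ for some $i\in J$. By (4.1),

$$
\begin{aligned}
f\big(y+t(u-x)\big)&\le d_i\big(y+t(u-y)\big)+t\|y-x\|\\
&\le(1-t)f(y)+\varepsilon t\|u-y\|+t\|y-x\|.
\end{aligned}
$$

Therefore $f^\circ(x;u-x)\le-f(x)+\varepsilon\|u-x\|$. The unit vector $e$ in the direction of $u-x$ thus satisfies $f^\circ(x;e)<-1/L$.

We now use the pseudo-gradient construction of [7]. The function $f^\circ$ is upper semicontinuous, and it is convex in its second variable. A locally Lipschitz partition of unity therefore gives a locally Lipschitz vector field $w$ on $\Omega$ with

$$\|w(y)\|\le1,\qquad f^\circ(y;w(y))<-1/L .$$

For $x\in\Omega$ with $(1+L)\|x-\bar x\|<\rho$, let $\gamma_x:[0,T_x)\to\Omega$ be the maximal integral curve starting at $x$. It is $1$-Lipschitz, and $f$ decreases along it at rate at least $1/L$. Hence $T_x\le Lf(x)$, and $\gamma_x(s)$ has a limit $R(x)\in B(\bar x,\rho)$ as $s\uparrow T_x$. By maximality, $R(x)\in U$. The same rate estimate gives

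$$\|R(x)-\gamma_x(s)\|\le Lf(\gamma_x(s))\qquad(0\le s<T_x).\tag{4.2}$$

Set $R(x)=x$ on $U$. Taking $s=0$ in (4.2) gives (2.1) with constant $L$, and hence continuity at the points of $U$. If $x\notin U$ and $s<T_x$, then (4.2) and continuous dependence on initial data give

$$\limsup_{x'\to x}\|R(x')-R(x)\|\le2Lf(\gamma_x(s)).$$

The right side tends to $0$ as $s\uparrow T_x$. So $R$ is continuous and $\ell(U)\le L$.

Finally, the case $n=1$ gives $\ell(S_i)=1$, which yields the formula for two sets. □

The next result needs no convexity. It shows that the metric inequality is exactly what allows separate retractions onto the intersections to be made compatible.

**Theorem 4.2.** *Let $S_1,\dots,S_n$ be closed subsets of a Banach space, all containing $\bar x$. The following statements are equivalent.*

1) (HMI) *holds, and all the $S_I$ are Lipschitz retracts at $\bar x$.*

2) *All the $S_I$ and all the $U_I$ are Lipschitz retracts at $\bar x$.*

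3) *There is a Lipschitz map $\Phi$ from a neighborhood of $(\bar x,0)$ in $X\times\mathbb R_+$ into $X$ such that*

$$\Phi(x,0)=x,\qquad\Phi(x,t)\in S_i\ \text{ whenever }t\ge d_i(x).$$

4) *There are Lipschitz retractions $R_i$ onto $S_i$ at $\bar x$ such that $R_iR_j=R_jR_i$ near $\bar x$ for all $i,j$.*

*Proof.* Neighborhoods will be shrunk finitely many times, and $C$ denotes a constant that may increase from line to line.

1) ⇒ 3). Let $P_I$ be a Lipschitz retraction onto $S_I$. Put $S_\emptyset=X$, and let $P_\emptyset$ be the identity. By (HMI),

$$\|P_I(x)-x\|\le C\max_{i\in I}d_i(x).\tag{4.3}$$

Put $m_i(x,t)=\max\{t,d_i(x)\}$. A small convex neighborhood of $(\bar x,0)$ in $X\times\mathbb R_+$ is covered by the relatively closed sets

$$D_\pi=\{m_{\pi(1)}\le\dots\le m_{\pi(n)}\},$$

where $\pi$ runs over the permutations of $N$. On $D_\pi$, put $a_0=t$ and $I_0=\emptyset$. For $k\ge1$, put $a_k=m_{\pi(k)}$ and $I_k=\{\pi(1),\dots,\pi(k)\}$. Define

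$$G_n=P_N(x),\qquad G_k=P_{I_k}\Big(x+\frac{a_k}{a_{k+1}}(G_{k+1}-x)\Big)\quad(k=n-1,\dots,0).$$

The term containing the quotient is taken to be zero where $a_{k+1}=0$.

By downward induction, $G_k$ is Lipschitz on $D_\pi$ and

$$\|G_k-x\|\le Ca_k .\tag{4.4}$$

For $k=n$, this follows from (4.3). Suppose it holds for $k+1$. The argument of $P_{I_k}$ is then Lipschitz by Lemma 2.5, and it lies within $Ca_k$ of $x$. Since $\|P_{I_k}(x)-x\|\le Ca_k$, the assertion holds for $k$.

Next, the values $G_k$ do not depend on $\pi$. This is clear for the numbers $a_k$ and for $G_n$. Proceed downward, with two cases:

- If $a_k<a_{k+1}$, then $I_k=\{i:m_i<a_{k+1}\}$ does not depend on $\pi$.
- If $a_k=a_{k+1}$, the argument of $P_{I_k}$ is $G_{k+1}$; when both numbers vanish, this follows from (4.4). Since $G_{k+1}\in S_{I_k}$, we get $G_k=G_{k+1}$.

Thus $\Phi=G_0$ is well defined. It is Lipschitz on each member of a finite closed cover of a convex set, and restriction to segments shows that it is Lipschitz on the whole set. By (4.4), $\Phi(x,0)=x$. If $t\ge d_i(x)$ and $i=\pi(k)$, then $a_0=\dots=a_k=t$. Therefore $\Phi(x,t)=G_k\in S_i$.

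3) ⇒ 2). The maps $x\mapsto\Phi(x,\max_{i\in I}d_i(x))$ and $x\mapsto\Phi(x,\min_{i\in I}d_i(x))$ are Lipschitz retractions onto $S_I$ and $U_I$, respectively.

2) ⇒ 1). Apply Lemma 2.3 and Theorem 3.1.

3) ⇒ 4). Let $\sigma_k(x)$ be the $k$-th smallest of $d_1(x),\dots,d_n(x)$. This function is Lipschitz. The map $T_k(x)=\Phi(x,\sigma_k(x))$ has three properties:

- It maps each $S_i$ into itself.
- Each of its values belongs to at least $k$ of the sets.
- It fixes every point that belongs to at least $k$ of the sets.

Associate with $x$ the sequence $x_0=x$, $x_k=T_k(x_{k-1})$, for $1\le k\le n$. It ends in $S_N$. Let $k_i$ be the first index with $x_{k_i}\in S_i$, and define

$$R_i(x)=x_{k_i}.$$

Then $R_i$ takes values in $S_i$ and fixes its points. The sequence associated with $x_k$ is $x_k,\dots,x_k,x_{k+1},\dots,x_n$, and a sequence never leaves a set once it has entered it. Hence $R_i(x_k)=x_{\max\{k,k_i\}}$, and

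$$R_iR_j(x)=x_{\max\{k_i,k_j\}}=R_jR_i(x).$$

It remains to show that $R_i$ is Lipschitz. Put

$$T_k^i(y)=\Phi\big(y,\min\{\sigma_k(y),d_i(y)\}\big).$$

This map is Lipschitz and fixes the points of $S_i$. If $x_{k-1}\notin S_i$, then $x_{k-1}$ belongs to at least $k-1$ other sets. Thus $\sigma_k(x_{k-1})\le d_i(x_{k-1})$, and $T_k^i(x_{k-1})=x_k$. The maps $T_k^i$ therefore follow the sequence until it enters $S_i$, and then stop. Hence

$$R_i=T_n^i\circ\dots\circ T_1^i ,$$

which is Lipschitz.

4) ⇒ 1). Let $R_I$ be the composition of the $R_i$, $i\in I$. It fixes the points of $S_I$. It also takes values in $S_I$, because any factor can be applied last. For $i\notin J$,

$$\|R_iR_J(x)-x\|\le(\operatorname{Lip}R_i)\|R_J(x)-x\|+\|R_i(x)-x\|.$$

Induction gives $d_{S_I}(x)\le\|R_I(x)-x\|\le C\max_{i\in I}d_i(x)$. □

**Corollary 4.3.** *For finitely many closed convex subsets of a Hilbert space, the following are equivalent at a common point:* (HMI); (T); *all the unions are Lipschitz retracts; the sets admit commuting Lipschitz retractions.*

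*Proof.* The metric projections onto the $S_I$ are Lipschitz retractions. Apply Theorems 3.1 and 4.2. □

Nonlinear retractions are needed even for subspaces. Three distinct lines through the origin of the plane satisfy (HMI). If they had commuting linear projections, the first projection would vanish on the other two lines, which is impossible.

**Remark 4.4.** Statement 3) gives a converse, up to a retraction, of [23, Proposition 3.7]. Put $E_i=\operatorname{epi}d_i\subset X\times\mathbb R$. Every Fréchet or limiting normal $(x^*,-\lambda)$ to $E_i$ satisfies $\|x^*\|\le\lambda$. Hence the $E_i$ are sequentially normally compact, and limiting normals to them can sum to zero only if they all vanish.

Locally, $x\mapsto(x,0)$ sends each $S_i$ into $E_i$, while its Lipschitz left inverse $(x,t)\mapsto\Phi(x,t^+)$ sends each $E_i$ into $S_i$. Every family satisfying 1) is thus a Lipschitz retract of a family satisfying the qualification condition.

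## 5. Subdifferential calculus and optimality conditions

In this section $X$ is an Asplund space. As in [23], $\hat N$, $\hat\partial$ and $\partial^\infty$ denote the limiting Fréchet normal cone, the limiting Fréchet subdifferential and the singular subdifferential. We use three facts from [23, Theorem 3.8, Propositions 2.1 and 4.3].

- (MI) implies the inclusion (5.1) below.
- Let $f$ be lower semicontinuous and finite at $\bar x$. Then $(x^*,-\lambda)\in\hat N(\operatorname{epi}f,(\bar x,f(\bar x)))$ if and only if either $\lambda>0$ and $x^*\in\lambda\hat\partial f(\bar x)$, or $\lambda=0$ and $x^*\in\partial^\infty f(\bar x)$.
- For such an $f$, and $g$ Lipschitz near $\bar x$, one has $\hat\partial(f+g)(\bar x)\subset\hat\partial f(\bar x)+\hat\partial g(\bar x)$.

**Theorem 5.1.** *If closed subsets $S_1,\dots,S_n$ of an Asplund space satisfy* (T) *at a common point $\bar x$, then*

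$$\hat N(S_N,\bar x)\subset\hat N(S_1,\bar x)+\dots+\hat N(S_n,\bar x).\tag{5.1}$$

*If, in addition, $\bar x$ is a local minimizer on $S_N$ of a locally Lipschitz function $f_0$, then*

$$0\in\hat\partial f_0(\bar x)+\hat N(S_1,\bar x)+\dots+\hat N(S_n,\bar x).\tag{5.2}$$

*Proof.* Theorem 3.1 gives (MI), and hence (5.1). The sum of $f_0$ and the indicator function of $S_N$ has a local minimum at $\bar x$. Thus $0\in\hat\partial f_0(\bar x)+\hat N(S_N,\bar x)$, and (5.2) follows. □

By the proof of Corollary 3.6, condition (T) is automatic when $S_i=\{f_i\le0\}$ and the $f_i$ are lower semicontinuous and quasiconcave.

**Corollary 5.2.** *Let $f_1,\dots,f_n$ be lower semicontinuous functions from an Asplund space to $\mathbb R\cup\{+\infty\}$, with the same finite value at $\bar x$. Put $f=\max_i f_i$. Suppose that, for each $I$ with $|I|\ge2$, the epigraph of $\min_{i\in I}f_i$ is linearly $(|I|-2)$-acyclic at $(\bar x,f(\bar x))$. Then*

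$$\hat\partial f(\bar x)\subset\bigcup\Big\{\sum_{\lambda_i>0}\lambda_i\hat\partial f_i(\bar x)+\sum_{\lambda_i=0}\partial^\infty f_i(\bar x):\ \lambda_i\ge0,\ \sum_i\lambda_i=1\Big\},$$

$$\partial^\infty f(\bar x)\subset\sum_i\partial^\infty f_i(\bar x).$$

*Proof.* The intersection of the epigraphs is $\operatorname{epi}f$, and their unions are the epigraphs of the minima. Apply (5.1) in $X\times\mathbb R$ to normals of the form $(x^*,-1)$ and $(x^*,0)$, and use the description of normals to epigraphs recalled above. □

**Remark 5.3.** These are the conclusions of [23, Corollary 4.6], obtained without its assumptions on singular subgradients and normal compactness. For two functions, the hypothesis holds whenever $h=\min\{f_1,f_2\}$ is Lipschitz near $\bar x$, since $(x,\alpha)\mapsto(x,\max\{\alpha,h(x)\})$ is then a Lipschitz retraction onto its epigraph. An example is $f_1(x)=\sqrt{x^+}$, $f_2(x)=\sqrt{(-x)^+}$, for which the singular qualification condition fails at $0$.

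For the functions $\pm x^{1/3}$ considered in [23, Section 5], the maximum rule fails at $0$. There the union of the epigraphs is the complement of the cusp $\{(x,\alpha):\alpha<-|x|^{1/3}\}$, and it is not linearly $0$-acyclic.
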